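# Incremental Gradient Descent with Small Epoch Counts Needs Non-Monotone Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Cha and Yun (2025) showed that Incremental Gradient Descent (IGD) can be very slow when the number of epochs $K$ is below the condition number $\kappa=L/\mu$, even if every component is strongly convex. Their lower bound concerns constant step sizes, and it meets their upper bound only at $K\asymp\sqrt\kappa$. We determine the last-iterate rate in this regime, up to logarithmic factors, for three classes of step sizes in $[0,2/L]$. Let $\Gamma=\min\{K,\kappa/K\}$, and let $G$ bound the component gradients at the optimum. In units of $LG^2/(\mu^2K^2)$, the optimal rate is $\Gamma^2$ for constant step sizes, $\Gamma$ for nonincreasing schedules, and $1$ for arbitrary schedules. The last rate is attained by repeatedly doubling and resetting the step size. It beats every constant step size by a factor as large as $\kappa$, and every decaying schedule by a factor as large as $\sqrt\kappa$. For components with identical Hessians, we show that the rate is $G^2/(\mu K)$ and that no schedule improves it, which answers a question of Kim et al.

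## 1 Introduction

We consider the finite-sum problem
$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x).$$
Permutation-based SGD approaches it in epochs, each of which takes one gradient step on every component. Its simplest form is Incremental Gradient Descent (IGD), which always uses the order $1,\dots,n$.

Suppose that the components are $L$-smooth and $\mu$-strongly convex. In the *large epoch regime*, where $K$ exceeds $\kappa$ by a logarithmic factor, IGD with a tuned constant step size has optimality gap $\tilde\Theta(LG^2/(\mu^2K^2))$ (Liu and Zhou, 2024; Kim et al., 2025). In the *small epoch regime* $K\le\kappa$, Kim et al. (2025) placed the gap between
$$\Omega\left(\frac{LG^2}{\mu^2}\min\left\{1,\frac{\kappa^2}{K^4}\right\}\right)\qquad\text{and}\qquad\tilde O\left(\frac{L^2G^2}{\mu^3K^2}\right).$$
The upper bound comes from Mishchenko et al. (2020). The two bounds differ by a factor of $\kappa$ at both ends of the regime.

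This leaves two questions. Which bound is correct? And is the slowdown a property of IGD, or only of constant step sizes? We show that the lower bound is correct for constant step sizes, that decay removes only part of the slowdown, and that a non-monotone schedule restores the large epoch rate.

### 1.1 Summary of Our Contributions

**Table 1.** Optimal last-iterate gap of IGD in the small epoch regime, up to logarithmic factors. Here $\Gamma=\min\{K,\kappa/K\}$, and step sizes lie in $[0,2/L]$.

| Components | Step sizes | Rate | Lower bound | Upper bound |
|---|---|---|---|---|
| Identical Hessians | Constant or arbitrary | $\frac{G^2}{\mu K}$ | Theorem 3.1 | Theorem 3.2 |
| Strongly convex | Constant | $\Gamma^2\frac{LG^2}{\mu^2K^2}$ | Kim et al. (2025) | Theorem 3.4 |
| Strongly convex | Nonincreasing | $\Gamma\frac{LG^2}{\mu^2K^2}$ | Theorem 3.5 | Theorem 3.6 |
| Strongly convex | Arbitrary | $\frac{LG^2}{\mu^2K^2}$ | Theorem 4.1 | Theorem 4.2 |

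- Section 3.1 treats identical Hessians. We extend the lower bound of Kim et al. to varying step sizes, and their one-dimensional upper bound to every dimension.
- Sections 3.2 and 3.3 close the gap for constant step sizes and give matching bounds for nonincreasing schedules. We also strengthen the known lower bound on the distance to the optimum, and the new bound is tight.
- Section 4 contains our main result: a cyclic schedule attains $\tilde O(LG^2/(\mu^2K^2))$, and this is optimal among all schedules in $[0,2/L]$.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $T=nK$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only. The minimizer of $F$ is $x^*$.

### 2.1 Definitions and Assumptions

**Assumption 2.1 (Components).** Every $f_i$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i(x^*)\|\le G$, where $G>0$.

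We say that the components have *identical Hessians* if every $f_i-F$ is affine. Given $D\ge\|x_0-x^*\|$, we put
$$\kappa=\frac L\mu,\qquad\Gamma=\min\left\{K,\frac\kappa K\right\},\qquad\Lambda=1+\ln\left(\kappa\left(1+\frac{\mu^2D^2}{G^2}\right)\right).$$
Our lower and upper bounds hold, respectively, in the ranges
$$n\ge2,\qquad1\le K\le\kappa/2048,\tag{L}$$
$$1\le K\le\kappa,\qquad nK\ge96\Lambda^2\kappa.\tag{U}$$
A condition like the last one is needed: steps of size at most $2/L$ take order $\kappa$ iterations to make progress on $\frac\mu2x^2$. Our hard instances start within distance $G/\mu$ of $x^*$, so for them $\Lambda\lesssim\ln\kappa$.

### 2.2 Algorithms

Extend the components periodically by $f_{t+n}=f_t$. Given a *schedule* $\eta_1,\dots,\eta_T$, IGD computes
$$x_t=x_{t-1}-\eta_t\nabla f_t(x_{t-1}),\qquad t=1,\dots,T,$$
and returns $x_T$. A schedule is *stable* if every $\eta_t$ lies in $[0,2/L]$, the range in which gradient steps on convex $L$-smooth functions are nonexpansive. An *epoch of length $\tau$* is an epoch whose $n$ step sizes all equal $\tau/n$.

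Each lower bound uses one instance for a whole class of schedules, whose steps may change at every iteration. It therefore also covers schedules in that class that are chosen adaptively or at random. Each upper bound uses a schedule that is constant within epochs and depends only on $n,K,\mu,L,G,D$.

### 2.3 What is known so far?

**Permutation-based SGD.** Lower bounds for constant step sizes were developed by Safran and Shamir (2020), Rajput et al. (2020) and Cha et al. (2023). Mishchenko et al. (2020) bounded the distance to the optimum for strongly convex components with steps up to $1/L$. Liu and Zhou (2024) and Cai and Diakonikolas (2025) bounded the last-iterate gap for steps of order at most $1/(nL)$.

**Small epoch analysis.** Safran and Shamir (2021) initiated the study of this regime for random orders. For random reshuffling on smooth convex problems, Liu (2026) recently allowed steps of order $1/L$, and Chen and Zhang (2026) and Liu, Guo and Han (2026) obtained last-iterate versions. These results rely on the randomness of the order. For a fixed worst-case order, the bounds of Kim et al. (2025) are, to our knowledge, the best available.

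**Varying step sizes.** Ahn et al. (2020) used decaying steps to remove an epoch requirement for random reshuffling. Cyclic schedules are common in practice (Smith, 2017). Non-monotone schedules also accelerate full gradient descent by taking steps longer than $2/L$ (Altschuler and Parrilo, 2025). The effect we find is different, since our steps never exceed $1/(4L)$.

### 2.4 Why Does the Shape of the Schedule Matter?

The vectors $\nabla f_i(x^*)$ sum to zero. To first order, they can therefore increase $\|x_t-x^*\|^2$ over an epoch only to the extent that the iterate moves during that epoch. In a long epoch, the iterate can travel far at little cost by following a slowly turning valley. In a shorter epoch it lags behind the valley, and the curvature pulls it toward $x^*$.

A decaying schedule uses its short epochs only after the long ones have done their damage. Our schedule visits all dyadic lengths in turn. We prove that the iterate cannot then travel far without also being pulled strongly toward $x^*$.

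## 3 IGD with Constant and Decaying Step Sizes

We begin with a class on which constant step sizes are already optimal, and then turn to general strongly convex components. Lower bounds are proved in Appendix A and upper bounds in Appendix B.

### 3.1 Convergence with Identical Hessians

**Theorem 3.1.** *Under (L), there are infinitely differentiable components on $\mathbb R^3$ with identical Hessians that satisfy Assumption 2.1, and a point $x_0$, such that IGD with any stable schedule has*
$$F(x_T)-F(x^*)\gtrsim\frac{G^2}{\mu K}.$$

Kim et al. (2025, Theorem 3.1) proved this rate for constant step sizes and asked whether varying steps could be faster. Theorem 3.1 shows that stable ones cannot. Thus IGD remains slower by a factor of $n$ than the rate $\tilde O(G^2/(\mu nK))$ of with-replacement SGD.

**Theorem 3.2.** *Suppose that Assumption 2.1 and (U) hold and that the components have identical Hessians. In any dimension, and with any permutation in each epoch, $K$ epochs of length $12\Lambda/(\mu K)$ give*
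$$F(x_T)-F(x^*)\lesssim\Lambda^2\frac{G^2}{\mu K}.$$

Up to logarithmic factors, this removes the restriction to one dimension from Theorem 3.2 of Kim et al.

### 3.2 Convergence with Constant Step Sizes

We first recall the known lower bound in our notation.

**Proposition 3.3 (Kim et al., 2025, Theorem 3.3).** *For $n\ge3$ and $K\le\kappa/(16\pi)$, there are components on $\mathbb R^4$ satisfying Assumption 2.1, and a point $x_0$, such that IGD with any constant step size has $F(x_T)-F(x^*)\gtrsim\Gamma^2LG^2/(\mu^2K^2)$.*

The next theorem matches this bound throughout the range (U).

**Theorem 3.4.** *Under Assumption 2.1 and (U), IGD with $K$ epochs of length $\Lambda/(\mu K)$ has*
$$F(x_T)-F(x^*)\lesssim\frac{LG^2}{\mu^2}\min\left\{1,\frac{\Lambda^4\kappa^2}{K^4}\right\},\qquad\|x_T-x^*\|^2\lesssim\frac{G^2}{\mu^2}\min\left\{1,\frac{\Lambda^2\kappa}{K^2}\right\}.$$

The distance bound is essentially that of Mishchenko et al. (2020). The gap bound is new. It comes from estimating how far the limit cycle of IGD moves within one epoch.

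### 3.3 Convergence with Decaying Step Sizes

**Theorem 3.5.** *Under (L), there are components on $\mathbb R^4$ satisfying Assumption 2.1, and a point $x_0$, such that IGD with any nonincreasing stable schedule has*
$$F(x_T)-F(x^*)\gtrsim\Gamma\frac{LG^2}{\mu^2K^2},\qquad\|x_T-x^*\|^2\gtrsim\Gamma\frac{G^2}{\mu^2K}.$$
*For $n\ge3$, the distance bound also holds for an instance on $\mathbb R^3$ with $\|\nabla f_i-\nabla F\|\le G+\|\nabla F\|$ everywhere.*

The last condition is the one under which Kim et al. obtain $\|x_T-x^*\|\gtrsim\frac G\mu\min\{1,\kappa/K^2\}$. Theorem 3.5 raises this to $\frac G\mu\min\{1,\sqrt\kappa/K\}$, so it is stronger even for constant step sizes. By Theorem 3.4, it is tight.

Our construction starts from their rotating components and places the rotation inside a narrow cone. The wall of the cone turns the rotating force into a steady push along the axis.

**Theorem 3.6.** *Under Assumption 2.1 and (U), there is a nonincreasing stable schedule with at most two values such that, with any permutation in each epoch,*
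$$F(x_T)-F(x^*)\lesssim\Lambda^{5/2}\,\Gamma\frac{LG^2}{\mu^2K^2}.$$

## 4 IGD with Cyclic Step Sizes

We now allow the step size to increase.

**Theorem 4.1.** *Under (L), there are components on $\mathbb R^4$ satisfying Assumption 2.1, and a point $x_0$, such that IGD with any stable schedule has*
$$F(x_T)-F(x^*)\gtrsim\frac{LG^2}{\mu^2K^2},\qquad\|x_T-x^*\|^2\gtrsim\frac{G^2}{\mu^2K}.$$

To attain these bounds, let $J=1+\lceil\log_2\kappa\rceil$ and $\tau=24\Lambda^2/(\mu K)$. For $K\ge24\Lambda^2$, the *doubling schedule* has two phases.

1. Repeat $\lfloor K/(2J)\rfloor$ times a cycle of $J$ epochs with lengths $2^{1-J}\tau,\dots,\tau/4,\tau/2,\tau$.
2. Give every remaining epoch the length $1/(4L\sqrt\Lambda)$.

For $K<24\Lambda^2$, we take it to be the constant schedule of Theorem 3.4.

**Theorem 4.2.** *Under Assumption 2.1 and (U), the doubling schedule has steps at most $1/(4L)$, and IGD with this schedule has*
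$$F(x_T)-F(x^*)\lesssim\Lambda^{9/2}\frac{LG^2}{\mu^2K^2},\qquad\|x_T-x^*\|^2\lesssim\Lambda^4\frac{G^2}{\mu^2K}.$$

Up to logarithmic factors, this improves the bound $L^2G^2/(\mu^3K^2)$ by a factor of $\kappa$. It also shows that Proposition 3.3 does not extend to varying step sizes, and that monotonicity cannot be dropped from Theorem 3.5. At $K\asymp\sqrt\kappa$, the optimal gaps for constant, nonincreasing and arbitrary schedules are respectively $\kappa G^2/\mu$, $\sqrt\kappa\,G^2/\mu$ and $G^2/\mu$, up to logarithms.

**Remark 4.3.** As in Kim et al., one extra coordinate extends all our lower bounds to constant steps $\eta>2/L$. Add $\frac L2w^2$ to every component and start at $w_0=G/\mu$. Such steps give $|w_T|\ge G/\mu$.

## 5 Conclusion

In the small epoch regime, the rate of IGD depends polynomially on the shape of its schedule. Constant steps lose a factor of $\Gamma^2$ against the best stable schedule, and decaying steps lose a factor of $\Gamma$.

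Several questions remain. We have not optimized the logarithmic factors, and our lower bounds do not cover nonconstant schedules with steps above $2/L$. Theorems 3.4 and 4.2 use the repetition of the order, so they apply to single shuffling but not to arbitrary changing permutations. Finally, the gap bounds in Theorems 3.5 and 4.1 concern Assumption 2.1, and a global bound on $\|\nabla f_i-\nabla F\|$ might permit faster rates.

## References

- K. Ahn, C. Yun, S. Sra. SGD with shuffling: optimal rates without component convexity and large epoch requirements. NeurIPS, 2020.
- J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. J. ACM, 2025.
- X. Cai, J. Diakonikolas. Last iterate convergence of incremental methods as a model of forgetting. ICLR, 2025.
- J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. ICML, 2023.
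- Z. Chen, Z. Zhang. Large-step last-iterate convergence of random-reshuffling stochastic gradient descent. arXiv:2610.19444, 2026.
- M. Crandall, T. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. Amer. J. Math., 1971.
- Y. Kim, J. Cha, C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. ICML, 2025. arXiv:2506.04126.
- H. Liu, T. Guo, C. Han. A shadow sequence technique for last-iterate convergence analysis of the random reshuffling method: relaxed stepsize conditions and beyond. arXiv:2610.29166, 2026.
- Z. Liu. Random reshuffling for smooth convex optimization: dominates stochastic gradient descent. arXiv:2611.07406, 2026.
- Z. Liu, Z. Zhou. On the last-iterate convergence of shuffling gradient methods. ICML, 2024.
- K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.
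- S. Rajput, A. Gupta, D. Papailiopoulos. Closing the convergence gap of SGD without replacement. ICML, 2020.
- I. Safran, O. Shamir. How good is SGD with random shuffling? COLT, 2020.
- I. Safran, O. Shamir. Random shuffling beats SGD only after many epochs on ill-conditioned problems. NeurIPS, 2021.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. ICML, 2013.
- L. Smith. Cyclical learning rates for training neural networks. WACV, 2017.

## A Proofs for Lower Bounds

Both appendices use two standard facts about a $\mu$-strongly convex, $L$-smooth function $f$. First, the map $x\mapsto x-\eta\nabla f(x)$ is $(1-\eta\mu)$-Lipschitz for $0\le\eta\le1/L$. Second,
$$\|\nabla f(y)-\nabla f(x)\|^2\le2L\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big).\tag{1}$$

### A.1 Construction of the Components

Let $\ell=L/8$. We use two choices of parameters:

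- **Case I** (all stable schedules): $\beta=0$ and $\epsilon^2=1/(256K)$.
- **Case II** (nonincreasing stable schedules): $\beta=\ell$ and $\epsilon^2=\min\{1/4,\ 2^{-14}\kappa/K^2\}$.

In both cases, (L) gives $\mu/\ell\le\epsilon^2\le1/4$. Define
$$U=\frac{\epsilon G}{2\mu},\qquad R=\left(\epsilon+\frac{\mu}{\ell\epsilon}\right)U,\qquad g=\mu R+\frac{\mu U}\epsilon.$$
Then $R\le2\epsilon U\le U$ and $g\le\epsilon^2G+G/2\le G$.

Write $x=(z,u)\in\mathbb R^2\times\mathbb R$. Let $\mathcal C=\{(z,u):\|z\|\le\epsilon u\}$ and
$$W(x)=\frac{\ell(1+\epsilon^2)}2\operatorname{dist}(x,\mathcal C)^2.$$
This function is convex and $2\ell$-smooth. For $u\ge0$, it equals $\frac\ell2(\|z\|-\epsilon u)_+^2$.

Let $\delta=2\pi/n$, $e_t=(\cos t\delta,\sin t\delta)$ and $e_t^\perp=(-\sin t\delta,\cos t\delta)$. The components are
$$f_t(z,u)=\frac\mu2(\|z\|^2+u^2)+W(z,u)+\frac\beta2\langle e_t^\perp,z\rangle^2-g\langle e_t,z\rangle.\tag{2}$$
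The last two terms are the rotating terms of Kim et al. (2025). One-sided quadratics were earlier used to create drift by Rajput et al. (2020).

Each $f_t$ is $\mu$-strongly convex, and it is $L/2$-smooth because $\mu+2\ell+\beta\le4\ell$. The gradients $\nabla f_t(0)=(-ge_t,0)$ sum to zero over an epoch. Hence $x^*=0$ and Assumption 2.1 holds. Since $\ell(R-\epsilon U)=\mu U/\epsilon$, the gradient of $f_t$ vanishes at
$$m_t=(Re_t,U).$$
We start at $x_0=m_1$.

**Lemma A.1.** *In either case, for every schedule of the corresponding class, the iterates $x_t=(z_t,u_t)$ satisfy $\|x_t\|\le\sqrt2\,U$ for all $t$, and $u_T\ge U/8$.*

The next lemma gives the objective curvature of order $L/K$ along the axis while hardly changing the trajectory. It builds on the classical observation that alternating projections between nearly parallel lines converge slowly.

**Lemma A.2.** *In either case, there are components $\tilde f_t$ on $\mathbb R^4$ satisfying Assumption 2.1, whose average $\tilde F$ is minimized at $0$, and a point $\tilde x_0$ with $\|\tilde x_0\|\le G/\mu$, such that every schedule of the corresponding class gives*
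$$\|\tilde x_T\|\ge U/16,\qquad\tilde F(\tilde x_T)-\tilde F(0)\ge2^{-18}LU^2/K.$$

Both lemmas are proved in Appendix A.3.

### A.2 Proofs of Theorems 3.1, 3.5 and 4.1

*Proof of Theorem 3.1.* In Case I, every $f_t-F$ is linear. Lemma A.1 gives
$$F(x_T)-F(0)\ge\frac\mu2\left(\frac U8\right)^2\gtrsim\frac{G^2}{\mu K}.$$
To make the components infinitely differentiable, convolve $W$ with a smooth probability density supported in a ball of radius $r$ about $0$. This preserves convexity, the smoothness constant and the differences $f_t-F$. It changes gradients by at most $Lr$. By nonexpansiveness, $x_T$ moves by at most $2Tr$ for every stable schedule, and by strong convexity $x^*$ moves by at most $\kappa r$. For small $r$ we still have $\|x_T-x^*\|\ge U/16$, and strong convexity gives the claim. ∎

*Proof of Theorem 3.5.* In Case II, $U^2\gtrsim\Gamma G^2/(\mu^2K)$, so Lemma A.2 gives both bounds.

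For the last statement, use (2) itself and Lemma A.1. When $n\ge3$, the matrices $e_t^\perp(e_t^\perp)^\top$ average to $I/2$. Thus $\|\nabla f_t-\nabla F\|\le G+\ell\|z\|/2$. The function $W(\cdot,u)$ is convex and even, so $\langle\nabla_zW,z\rangle\ge0$. It follows that $\langle\nabla_zF,z\rangle\ge\ell\|z\|^2/2$, and hence $\|\nabla F\|\ge\ell\|z\|/2$. ∎

*Proof of Theorem 4.1.* Apply Lemma A.2 in Case I, where $U^2=2^{-10}G^2/(\mu^2K)$. ∎

### A.3 Technical Lemmas

*Proof of Lemma A.1.*

**Step 1: an invariant cylinder.** We claim that $\|z_t\|\le R$ and $0\le u_t\le U$ for all $t$. Consider a step of size $\eta\le1/(4\ell)$ on $f_t$ from a point $(z,u)$ in this cylinder. Let $r=\|z\|$ and $w=\ell(1-\epsilon u/r)_+\in[0,\ell]$, with $w=0$ if $r=0$. Then
$$z^+=\big[(1-\eta\mu-\eta w)I-\eta\beta e_t^\perp(e_t^\perp)^\top\big]z+\eta ge_t.\tag{3}$$
The matrix has eigenvalues in $[0,1-\eta\mu-\eta w]$. Therefore
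$$\|z^+\|\le(1-\eta\mu)r-\eta\ell(r-\epsilon u)_++\eta g,\qquad u^+=(1-\eta\mu)u+\eta\ell\epsilon(r-\epsilon u)_+.$$
Both right-hand sides are nondecreasing in $r$ and in $u$. At $(r,u)=(R,U)$, they equal $R$ and $U$. Moreover,
$$u^+\ge(1-\eta\mu)u\ge0.\tag{4}$$
This proves the claim, and so $\|x_t\|\le\sqrt2\,U$.

**Step 2: distance to the moving minimizer.** Let $E_t=\|x_t-m_t\|^2$, so that $E_1=0$. Step $t+1$ is nonexpansive and fixes $m_{t+1}$. Since $\|m_{t+1}\|=\|m_t\|$,
$$E_{t+1}\le\|x_t-m_{t+1}\|^2=E_t+2R\langle z_t,e_t-e_{t+1}\rangle.\tag{5}$$

**Step 3: Case I.** Each increment in (5) is at most $2R^2\delta$. Hence
$$E_T\le4\pi KR^2\le16\pi K\epsilon^2U^2\le U^2/4,$$
which gives $u_T\ge U/2$.

**Step 4: Case II.** The steps with $\eta_t\ge1/(\mu T)$ form an initial segment $1,\dots,t_0$. We show that $u_{t_0}\ge U/2$. This is clear if $t_0=0$.

Otherwise, put $\theta=\ell/(\mu T)\le\eta_1\ell\le1/4$ and $v_t=\langle e_t^\perp,z_t\rangle$. Then $v_1=0$, and for $t<t_0$, (3) gives
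$$|v_{t+1}|\le(1-\theta)|\langle e_{t+1}^\perp,z_t\rangle|\le(1-\theta)(|v_t|+R\delta).$$
By induction, $|v_t|\le R\delta(1/\theta-1)$ for $t\le t_0$. Since $e_t-e_{t+1}=(1-\cos\delta)e_t-(\sin\delta)e_t^\perp$, we obtain
$$\langle z_t,e_t-e_{t+1}\rangle\le R\delta^2/2+\delta|v_t|\le R\delta^2/\theta.$$
Now (5) yields
$$E_{t_0}\le\frac{2TR^2\delta^2}\theta=\frac{64\pi^2K^2R^2}\kappa\le\frac{256\pi^2K^2\epsilon^2}\kappa U^2\le\frac{U^2}4.$$
Thus $u_{t_0}\ge U/2$. All later steps are smaller than $1/(\mu T)$. By (4) and $T\ge2$, we conclude that $u_T\ge(1-1/T)^TU/2\ge U/8$. ∎

*Proof of Lemma A.2.*

**Step 1: construction.** Let $\sigma_t=1$ for $1\le t\le n/2$ and $\sigma_t=-1$ for $n/2<t\le n$, extended periodically. Let $a=(128K)^{-1/2}$ and $c=\sqrt{1-a^2}$. The vectors $p_t=(c,\sigma_ta)$ and $q_t=(-\sigma_ta,c)$ are orthonormal. For $(z,y)\in\mathbb R^2\times\mathbb R^2$, define
$$\tilde f_t(z,y)=f_t(z,\langle p_t,y\rangle)+\frac L4\langle q_t,y\rangle^2.$$
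These functions are $\mu$-strongly convex and $L/2$-smooth, and $\nabla\tilde f_t(0)=(-ge_t,0)$. So $0$ minimizes $\tilde F$ and Assumption 2.1 holds. Start at $\tilde z_0=z_0$ and $y_0=(U/c,0)$. This point has norm at most $2U\le G/\mu$.

**Step 2: comparison with (2).** Let $(\tilde z_t,y_t)$ be the new iterates, and let $x_t$ be the iterates for (2) under the same schedule. Write $\omega_t$ for the second coordinate of $y_t$, and set $\xi_t=(\tilde z_t,\langle p_{t+1},y_t\rangle)$. Then $\xi_0=x_0$ and
$$\xi_t=\xi_{t-1}-\eta_t\nabla f_t(\xi_{t-1})+\big(0,(\sigma_{t+1}-\sigma_t)a\omega_t\big).\tag{6}$$
Using $\langle q_t,y\rangle q_t=y-\langle p_t,y\rangle p_t$, we also have
$$y_t=\left(1-\frac{\eta_tL}2\right)y_{t-1}+\frac{\eta_tL}2\left[\langle p_t,y_{t-1}\rangle-\frac2L\partial_uf_t(\xi_{t-1})\right]p_t.$$
The bracket is the last coordinate of the nonexpansive map $\xi\mapsto\xi-\frac2L\nabla f_t(\xi)$, evaluated at $\xi_{t-1}$. This coordinate vanishes at $\xi=0$. Therefore
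$$|\omega_t|\le\left(1-\frac{\eta_tL}2\right)|\omega_{t-1}|+\frac{\eta_tL}2\,a\|\xi_{t-1}\|.\tag{7}$$

Let $N_t\le2K$ count the indices $1\le r\le t$ with $\sigma_{r+1}\ne\sigma_r$. We prove by induction that
$$|\omega_t|\le2aU,\qquad\|\xi_t-x_t\|\le4a^2UN_t\le U/16.$$
Both bounds hold at $t=0$. If they hold at $t-1$, then $\|\xi_{t-1}\|\le2U$ by Lemma A.1, and (7) gives the first bound at $t$. The second follows from (6) and nonexpansiveness.

In particular, $\|y_T\|\ge\langle p_{T+1},y_T\rangle\ge u_T-U/16\ge U/16$.

**Step 3: the gap.** We have $f_t(z,u)\ge-g\langle e_t,z\rangle$, and these linear terms average to zero. Each sign $\sigma_t$ occurs at least $n/3$ times per epoch. Writing $y=(y',y'')$, we get
$$\tilde F(z,y)-\tilde F(0)\ge\frac L6\big(a^2y'^2+c^2y''^2\big)\ge\frac{La^2}6\|y\|^2.$$
At $y=y_T$, this is at least $2^{-18}LU^2/K$. ∎

## B Proofs for Upper Bounds

Translate so that $x^*=0$. If the permutation varies, $f_t$ denotes the component used at step $t$. Put
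$$\Delta=F-F(0),\qquad b_t=\nabla f_t(0),\qquad h_t(x)=f_t(x)-f_t(0)-\langle b_t,x\rangle\ge0.$$
Over any epoch, the $b_t$ sum to zero and the $h_t$ average to $\Delta$. For $h\in\{h_t,\Delta\}$, inequality (1) and smoothness give
$$\|\nabla h(x)\|^2\le2Lh(x),\qquad h(y)\le2h(x)+L\|y-x\|^2.\tag{8}$$
By (U), all steps below are at most $1/(4L)$. Comparing a step from $x_{t-1}$ with a step from $0$ gives
$$\|x_t\|\le(1-\eta_t\mu)\|x_{t-1}\|+\eta_tG.\tag{9}$$
The definition of $\Lambda$ and the bound $K\le\kappa$ give
$$e^{-\Lambda}\le\frac1{e\kappa},\qquad e^{-\Lambda}\left(D^2+\frac{G^2}{\mu^2}\right)=\frac{G^2}{e\mu^2\kappa},\qquad\frac{G^2}L\le\frac{LG^2}{\mu^2K^2}.\tag{10}$$

For a constant step $\eta=\tau/n$, we use the shifts $s_t=-\eta\sum_{r\le t}b_r$ of Mishchenko et al. (2020). They vanish at the ends of epochs and satisfy
$$\|s_t\|\le\tau G,\qquad x_t-s_t=x_{t-1}-s_{t-1}-\eta\nabla h_t(x_{t-1}).\tag{11}$$
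Lemmas B.1–B.4 are stated where they are first needed and proved in Appendix B.5.

### B.1 Proof of Theorem 3.2

We use a form of the suffix-averaging argument of Shamir and Zhang (2013).

**Lemma B.1.** *Let $\phi_1,\dots,\phi_m\ge0$, and let $A_j$ be the mean of the last $j$ terms. Suppose that $A_j\le(1+\rho)\phi_{m-j}+\nu$ for $1\le j<m$, where $0\le\rho\le1$ and $\nu\ge0$. Then $\phi_m\le e^{\rho H}(A_m+\nu H)$, where $H=1+\ln m$.*

Let $\tau=12\Lambda/(\mu K)$ and $g_t=\nabla F(x_{t-1})$. Identical Hessians mean that $h_t=\Delta$, so $\nabla f_t(x_{t-1})=g_t+b_t$. By smoothness,
$$\Delta(x_t)\le\Delta(x_{t-1})-\frac\eta2\|g_t\|^2+\frac\eta2G^2.\tag{12}$$
If $\mu\tau>1$, combine this with $\|g_t\|^2\ge2\mu\Delta(x_{t-1})$ to get
$$\Delta(x_T)\le e^{-12\Lambda}\frac{LD^2}2+\frac{G^2}{2\mu}\le\frac{G^2}\mu\le\tau G^2,$$
which suffices. Assume from now on that $\mu\tau\le1$.

For $z\in\mathbb R^d$, define $V_t(z)=\|x_t-s_t-z\|^2+4\tau\Delta(x_t)$. Expand the square using (11), and note that
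$$2\eta\langle g_t,s_{t-1}\rangle+\eta^2\|g_t\|^2\le2\eta\tau\|g_t\|^2+\eta\tau G^2.$$
Adding $4\tau$ times (12) cancels the term $\|g_t\|^2$. Strong convexity then gives
$$V_t(z)\le V_{t-1}(z)-2\eta\big(\Delta(x_{t-1})-\Delta(z)\big)-\eta\mu\|x_{t-1}-z\|^2+3\eta\tau G^2.\tag{13}$$

Take $z=0$. Using $\|x_{t-1}\|^2\ge\frac12\|x_{t-1}-s_{t-1}\|^2-\tau^2G^2$ and $\mu\tau\le1$, we obtain
$$V_t(0)\le(1-\eta\mu/2)V_{t-1}(0)+4\eta\tau G^2.$$
Also $V_0(0)\le3\kappa D^2$. After $\lfloor K/2\rfloor\ge K/3$ epochs, (10) therefore gives
$$V_t(0)\le3\kappa e^{-2\Lambda}D^2+8\tau G^2/\mu\le9\tau G^2/\mu.$$

Let $\phi_1,\dots,\phi_m$ be the gaps at the ends of the remaining $m\ge K/2$ epochs. By (12), the gap is at least $\phi_k-\tau G^2/2$ throughout the $k$-th of them. Sum (13) over the last $j<m$ epochs with $z$ equal to their starting point. Then sum it over all $m$ epochs with $z=0$. After division by $2\tau$, the results are
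$$2\phi_m+\sum_{k>m-j}\phi_k\le(j+2)\phi_{m-j}+2j\tau G^2,\qquad2\phi_m+\sum_{k=1}^m\phi_k\le\frac{9G^2}{2\mu}+2m\tau G^2.$$
Lemma B.1 thus applies to the sequence $\phi_1,\dots,\phi_m,\phi_m,\phi_m$ with $\rho=0$ and $\nu=2\tau G^2$. It yields
$$\phi_m\le\frac{9G^2}{\mu K}+2\tau G^2\big(2+\ln(K+2)\big)\lesssim\Lambda^2\frac{G^2}{\mu K}.\qquad∎$$

### B.2 Proof of Theorem 3.4

Parts (ii) and (iii) of the next lemma follow the argument of Mishchenko et al. (2020). In (ii), we keep the negative term $-Q$.

**Lemma B.2.** *Consider one epoch $x_0,\dots,x_n$ of length $\tau=n\eta$, with $\eta\le1/(2L)$, and let $Q=\eta\sum_{t=1}^nh_t(x_{t-1})$. Then:*

- *(i) $\|x_t-x_0\|\le\tau G+\sqrt{2L\tau Q}$ for $0\le t\le n$;*
- *(ii) $\|x_n\|^2\le\|x_0\|^2-Q+L\tau^3G^2$;*
- *(iii) $\|x_n\|^2-\kappa\tau^2G^2\le(1-\eta\mu)^n(\|x_0\|^2-\kappa\tau^2G^2)$.*

Let $\tau=\Lambda/(\mu K)$, so that $L\tau\ge1$. The epoch map of IGD is a contraction with factor at most $e^{-\mu\tau}$. Let $\bar x$ be its fixed point, and consider the epoch $\bar x_0,\dots,\bar x_n$ that starts and ends there. For this epoch, (9) and Lemma B.2(ii)–(iii) give
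$$\|\bar x\|^2\le\min\{G^2/\mu^2,\ \kappa\tau^2G^2\},\qquad Q\le L\tau^3G^2.$$
By (8) and Lemma B.2(i),
$$\Delta(\bar x)\le\frac1n\sum_{t=1}^n\Big(2h_t(\bar x_{t-1})+L\|\bar x_{t-1}-\bar x\|^2\Big)\le\frac{2Q}\tau+2L\tau^2G^2+4L^2\tau Q\le8L^3\tau^4G^2.$$
Smoothness also gives $\Delta(\bar x)\le LG^2/(2\mu^2)$.

For the actual run, (10) gives
$$\|x_T-\bar x\|^2\le2e^{-2\Lambda}(D^2+G^2/\mu^2)\le G^2/L^2.$$
Hence $\Delta(x_T)\le2\Delta(\bar x)+G^2/L$ and $\|x_T\|^2\le2\|\bar x\|^2+2G^2/L^2$. Substituting $\tau$ and using $K\le\kappa$ proves both bounds. ∎

### B.3 Proof of Theorem 3.6

The following lemma is a version of the small-step bounds of Liu and Zhou (2024) and Cai and Diakonikolas (2025). We include a proof for completeness.

**Lemma B.3.** *Run $m$ epochs of length $1/(4L\sqrt\Lambda)$ from a point $x$, with any permutations, where $1\le m\le K$. The final point $x'$ satisfies*
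$$\Delta(x')\le\frac{3\sqrt\Lambda\,L\|x\|^2}m+\frac{G^2}L,\qquad\|x'\|^2\le\|x\|^2+\frac{G^2}{\mu^2K}.$$

For $K=1$, use Theorem 3.4. For $K\ge2$, first run $\lfloor K/2\rfloor\ge K/3$ epochs of length $\tau=3\Lambda/(\mu K)$. By (9) and Lemma B.2(iii), the resulting point $x$ has
$$\|x\|\le e^{-\Lambda}D+G/\mu,\qquad\|x\|^2\le e^{-\Lambda}D^2+\kappa\tau^2G^2.$$
With (10), these give $\|x\|^2\lesssim\Lambda^2\Gamma G^2/(\mu^2K)$.

Give the remaining $m\ge K/2$ epochs the length $1/(4L\sqrt\Lambda)$, which is smaller than $\tau$. Lemma B.3 and (10) finish the proof. ∎

### B.4 Proof of Theorem 4.2

The main step is the following estimate for one cycle. Its additive error is of order $J^2\tau^2G^2$, whereas Lemma B.2(ii) allows $L\tau^3G^2$.

**Lemma B.4.** *Run $J$ epochs with the same order and with lengths $\tau_j=2^{j-J}\tau$, $j=1,\dots,J$. Suppose that $\tau/n\le1/(4L)$, $\mu\tau\le1$ and $L\tau_1\le1$. Then*
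$$\left(1+\frac{\mu\tau}2\right)\|x_{Jn}\|^2\le\|x_0\|^2+73J^2\tau^2G^2.$$

If $K<24\Lambda^2$, Theorem 3.4 gives $\Delta(x_T)\lesssim LG^2/\mu^2$ and $\|x_T\|^2\lesssim G^2/\mu^2$, which suffice.

Now let $K\ge24\Lambda^2$. Then $\mu\tau\le1$, the choice of $J$ gives $L\tau_1\le\mu\tau$, and (U) gives $\tau/n\le1/(4L)$. So Lemma B.4 applies to every cycle.

Since $J\le2\Lambda$, the number of cycles is at least $K/(4J)\ge K/(8\Lambda)$. Also $1+\mu\tau/2\ge e^{\mu\tau/3}$. Iterating the lemma, we find that the first phase ends at a point $x$ with
$$\|x\|^2\le e^{-\Lambda}D^2+\frac{146J^2\tau G^2}\mu\lesssim\Lambda^4\frac{G^2}{\mu^2K}.$$
At least $K/2$ epochs remain. Lemma B.3 and (10) give both claims. ∎

### B.5 Technical Lemmas

*Proof of Lemma B.1.* The hypothesis implies $\phi_{m-j}\ge(1-\rho)A_j-\nu$. Hence
$$(j+1)A_{j+1}=jA_j+\phi_{m-j}\ge(j+1-\rho)A_j-\nu,$$
and so $A_j\le(1+\rho/j)A_{j+1}+\nu/j$. Iterate from $A_1=\phi_m$, using $\sum_{j<m}1/j\le H$. ∎

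*Proof of Lemma B.2.* By Cauchy–Schwarz and (8), $\eta\sum_t\|\nabla h_t(x_{t-1})\|\le\sqrt{2L\tau Q}$. This gives (i).

Strong convexity gives
$$\langle\nabla h_t(x),x-s\rangle\ge h_t(x)-h_t(s)+\frac\mu2\|x-s\|^2,$$
and smoothness gives $h_t(s_{t-1})\le L\tau^2G^2/2$. Squaring (11) and using (8), we obtain
$$\|x_t-s_t\|^2\le(1-\eta\mu)\|x_{t-1}-s_{t-1}\|^2-\eta h_t(x_{t-1})+\eta L\tau^2G^2.$$
Summing proves (ii). Dropping the $h_t$ term and iterating proves (iii). ∎

*Proof of Lemma B.3.* Let $\tau=1/(4L\sqrt\Lambda)$. The distance bound follows from Lemma B.2(ii), because $KL\tau^3G^2\le KG^2/L^2\le G^2/(\mu^2K)$.

For the gap, put $\rho=3L^2\tau^2=3/(16\Lambda)$ and $\Phi=\Delta+G^2/(2L)$. Consider one epoch $x_0,\dots,x_n$ and any point $z$. Let
$$B_t=f_t(z)-f_t(x_{t-1})-\langle\nabla f_t(x_{t-1}),z-x_{t-1}\rangle\ge0,$$
and let $B$ be the mean of the $B_t$. Split $\nabla f_t(x_{t-1})$ into the three terms $\nabla f_t(x_{t-1})-\nabla f_t(z)$, $\nabla h_t(z)$ and $b_t$. Then (1) and (8) give
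$$\|x_n-x_{t-1}\|^2\le\frac{\tau^2}n\sum_{r=1}^n\|\nabla f_r(x_{r-1})\|^2\le6L\tau^2\big(B+\Phi(z)\big).$$
Consequently, by smoothness,
$$\begin{aligned}
\frac{\|x_0-z\|^2-\|x_n-z\|^2}{2\tau}&\ge\frac1n\sum_t\langle\nabla f_t(x_{t-1}),x_n-z\rangle\\
&\ge F(x_n)-F(z)+B-\frac L{2n}\sum_t\|x_n-x_{t-1}\|^2\\
&\ge\Phi(x_n)-(1+\rho)\Phi(z).
\end{aligned}$$

Let $\phi_k$ be the value of $\Phi$ after $k$ epochs. Summing over the last $j$ epochs, with $z$ their starting point, gives $A_j\le(1+\rho)\phi_{m-j}$. Summing over all epochs with $z=0$ gives
$$A_m\le(1+\rho)\frac{G^2}{2L}+\frac{2\sqrt\Lambda\,L\|x\|^2}m.$$
Since $1+\ln m\le\Lambda$, Lemma B.1 yields $\phi_m\le e^{3/16}A_m$, which proves the claim. ∎

*Proof of Lemma B.4.* Let $N=Jn$ and $Q=\sum_{t=1}^N\eta_th_t(x_{t-1})$. We first bound the movement during the cycle in terms of $Q$. To do so we compare trajectories with different step sizes, an idea familiar from nonlinear semigroup theory (Crandall and Liggett, 1971).

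**Step 1: consecutive epochs stay close.** Let $d_t=x_{t+n}-x_t$ for $0\le t\le N-n$. Fix $t\ge1$ in this range, and abbreviate $\gamma=\eta_t$, $h=h_t$, $x=x_{t-1}$ and $x'=x_{t+n-1}$. Step $t+n$ uses the same component as step $t$, with step size $2\gamma\le1/(4L)$. Therefore
$$d_t+\gamma b_t=d_{t-1}-2\gamma\nabla h(x')+\gamma\nabla h(x).$$
By convexity,
$$\langle\nabla h(x),d_{t-1}\rangle\le h(x')-h(x)\le\langle\nabla h(x'),d_{t-1}\rangle.$$
Expanding the square and using (8) and $\gamma L\le1/8$, we obtain
$$\begin{aligned}
\|d_t+\gamma b_t\|^2&\le\|d_{t-1}\|^2-2\gamma\big(h(x')-h(x)\big)+16\gamma^2Lh(x')+4\gamma^2Lh(x)\\
&\le\|d_{t-1}\|^2+3\gamma h(x).
\end{aligned}$$
For $a,b,c\ge0$, we have $\sqrt{(a+\sqrt b)^2+c}\le a+\sqrt{b+c}$. Induction on $t$ thus gives
$$\|d_t\|\le\|d_0\|+G\sum_{r\le t}\eta_r+\Big(3\sum_{r\le t}\eta_rh_r(x_{r-1})\Big)^{1/2}\le\|d_0\|+(\tau-\tau_1)G+\sqrt{3Q},$$
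where we used $\tau_1+\dots+\tau_{J-1}=\tau-\tau_1$.

**Step 2: movement during the cycle.** Since $L\tau_1\le1$, Lemma B.2(i) gives $\|x_t-x_0\|\le\tau_1G+\sqrt{2Q}$ for $t\le n$. This also bounds $\|d_0\|$. Hence these displacements and all the $d_t$ have norm at most $\tau G+4\sqrt Q$.

Every $x_t-x_0$ is the sum of one displacement within the first epoch and at most $J-1$ of the vectors $d_r$. Therefore
$$\|x_t-x_0\|\le J\big(\tau G+4\sqrt Q\big),\qquad0\le t\le N.\tag{14}$$

**Step 3: distance to the optimum.** Strong convexity gives $\langle\nabla h_t(x),x\rangle\ge h_t(x)+\frac\mu2\|x\|^2$. By (8) and $\eta_t\le1/(4L)$, we also have $\eta_t^2\|\nabla f_t(x)\|^2\le\eta_th_t(x)+2\eta_t^2G^2$. Thus
$$\|x_t\|^2\le(1-\eta_t\mu)\|x_{t-1}\|^2-\eta_th_t(x_{t-1})-2\eta_t\langle b_t,x_{t-1}\rangle+2\eta_t^2G^2.$$
Sum over the cycle. Since $\sum_t\eta_tb_t=0$, we may replace $x_{t-1}$ by $x_{t-1}-x_0$ in the inner products. Using (14), $\sum_t\eta_t\le2\tau$ and $\sum_t\eta_t^2\le2\tau^2$, we get
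$$\|x_N\|^2+\mu\sum_t\eta_t\|x_{t-1}\|^2\le\|x_0\|^2-Q+16J\tau G\sqrt Q+(4J+4)\tau^2G^2.$$
On the right, $16J\tau G\sqrt Q-Q\le64J^2\tau^2G^2$.

For $t$ in the last epoch, (9) gives $\|x_N\|\le\|x_{t-1}\|+\tau G$. Hence $\|x_{t-1}\|^2\ge\frac12\|x_N\|^2-\tau^2G^2$. Keeping only this epoch in the sum on the left, and using $\mu\tau\le1$, we conclude that
$$\left(1+\frac{\mu\tau}2\right)\|x_N\|^2\le\|x_0\|^2+(64J^2+4J+5)\tau^2G^2\le\|x_0\|^2+73J^2\tau^2G^2.\qquad∎$$
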